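# Near-Optimal Convergence for Unstable Reinforcement Learning Problems: The Price of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

When a system is unstable, its cost over $T$ steps grows exponentially and is hard to optimize. Zhang et al. (2022) model this cost by sums of powers of smooth, strongly convex functions with a common minimizer, and analyze gradient descent on its logarithm. We determine, up to logarithmic factors, how many evaluations of the cost and its gradient a deterministic method needs in this model. With condition number $\kappa$, the answer is $\sqrt\kappa$ for $T\le\kappa^{1/4}$, $\kappa^{1/3}T^{2/3}$ for $\kappa^{1/4}\le T\le\kappa$, and $\kappa$ for $T\ge\kappa$. Without a common minimizer only the last regime changes, to $\sqrt{\kappa T}$. One linearly convergent method attains all these rates, and we prove matching lower bounds.

## 1. Introduction

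Instability makes the curvature of a finite horizon cost $V_T$ exponential in $T$, which forces policy gradient to take very small steps. Zhang et al. (2022) propose descending on $\log V_T$ instead. Their main result, Theorem 3.9, shows that each step contracts the distance to the optimum. However, at an unstable initial policy the contraction factor from its proof can be $1-e^{-\Omega(T)}$. The theorem also requires all components of the cost to share a minimizer, and it leaves open how much of the dependence on $T$ is necessary.

In this work we replace that theorem with upper and lower bounds that agree, up to logarithms, for every horizon and condition number. We do so both with and without the shared minimizer.

## 2. Background and Related Work

### 2.1. Logarithmic Mapping and Gradient Normalization

The proof of Zhang et al. gives the factor $1-\eta\alpha\omega^*/V_T(\theta_l)$ at the iterate $\theta_l$. Here $\eta=O(T^{-2})$ is the learning rate and $\alpha\omega^*$ is a strong convexity constant of $V_T$.

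A common minimizer also bounds the angle between the negative gradient and the direction to the optimum. Normalized descent with geometrically decaying steps (Goffin, 1977) is therefore a classical route to the rate $\kappa$. In that regime our contribution is the lower bound.

### 2.2. Acceleration under Generalized Smoothness

For convex $f$ with $\|\nabla^2f\|\le H_0+H_1(f-f^*)$, initial distance $R$ and initial gap $\Delta_0$, Lobanov (2026) obtains $O(R\sqrt{H_0/\varepsilon}+R\sqrt{H_1}\log(\Delta_0/\varepsilon))$ queries. With globally convex components, our model has $H_1=O(LT^2)$ and $R^2=O(1/\alpha)$. The second term is then of order $T\sqrt\kappa$, which exceeds our rates by a factor of at least $\sqrt T$, up to logarithms.

### 2.3. Ball Oracles, Matrix Games and Cutting Planes

The exponent $2/3$ appears in ball oracle acceleration (Carmon et al., 2020), implemented there with Hessian linear systems. It also appears in bilinear games, where Karmarkar et al. (2026) match the lower bound of Kornowski & Shamir (2024).

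Karmarkar et al. is the closest work to ours in technique. We borrow their ideas of charging curvature to a Frobenius norm and of using several earlier iterates to control its drift. Their components are linear and individually visible. Ours are nonlinear, and only their sum is observed.

We also use center of gravity cuts (Levin, 1965; Newman, 1965), space dilation (Shor, 1970), the dyadic decomposition from the Rademacher–Menshov inequality, and resisting oracles (Nemirovski & Yudin, 1983). Martínez-Rubio et al. (2026) combine acceleration with centers of nested convex sets for a different problem.

## 3. Proposed Methods

**Road-map.** Section 3.1 states the model, Section 3.2 the method, and Section 3.3 the two theorems. Appendix A establishes the geometry of the logarithmic cost. Appendices B and C prove the upper and lower bounds.

### 3.1. Problem Formulation and Assumptions

Fix $T\ge2$ and an initial policy $\theta_0\in\mathbb R^d$. Define
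$$p(s)=\sum_{t=0}^Ts^t,\qquad V(\theta)=\sum_{k=1}^md_k\,p(\phi_k(\theta)),\qquad F=\log V,\qquad S=\{\theta:V(\theta)\le V(\theta_0)\}.$$

**Assumption 3.1.** Each $d_k$ is positive. Each $\phi_k:\mathbb R^d\to[0,\infty)$ is twice differentiable with $\|\nabla^2\phi_k\|\le L$.

**Assumption 3.2.** On some convex set containing $S$ we have $\nabla^2\phi_k\succeq\alpha I$, where $\alpha>0$. On $S$ we have $\phi_k\le\overline C$.

These imply that $V$ has a unique minimizer $\theta_*$ (Appendix A). The next assumption is used only where stated.

**Assumption 3.3** (common minimizer). $\nabla\phi_k(\theta_*)=0$ for all $k$.

*Remark 3.4.* Zhang et al. impose these conditions together with global boundedness and Lipschitz continuity of $\phi_k$. They leave the region of strong convexity unspecified, and we take it to contain $S$.

A *query* at $\theta$ returns $V(\theta)$ and $\nabla V(\theta)$. A method knows $T,L,\alpha,\overline C$, but not $m$, $d_k$ or $\phi_k$. Enlarging $L$ if necessary, assume $\kappa=L/\alpha\ge2$. Write
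$$F_*=F(\theta_*),\qquad B=1+\overline C,\qquad\Lambda=2BLT^2,\qquad\ell=\log(2\kappa T).$$

### 3.2. Gaussian Cuts with Space Dilation

Given a tolerance $\delta$, the line search $\mathrm{LS}(x,v)$ works as follows. Call $t\in(0,1]$ *good* if $V(x+tv)\le V(x)$ and $\langle\nabla V(x+tv),v\rangle\le0$. If $1$ is good, return $x+v$. Otherwise bisect $[0,1]$, keeping the left endpoint good or zero and the right endpoint not good. Stop when the length is at most $\delta/(\Lambda\|v\|^2)$, and return $x+tv$ for the left endpoint $t$.

For an integer $j\ge1$, let $a(j)$ be $j$ minus the largest power of two dividing $j$.

**Algorithm 1: Stage$(x_0,R,\Delta,n)$**

Set $\sigma=10R/\sqrt n$, $\tau=1/(64n)$, $\delta=\tau\Delta/(8B)$, $\gamma=\mathcal N(x_0,\sigma^2I)$, $K_0=\mathbb R^d$ and $P_0=I$. For $i=0,\dots,n-1$:

1. Let $z_i$ be the mean of $\gamma$ conditioned on $K_i$. Set $y_i=\mathrm{LS}(x_i,\tau(z_i-x_i))$ and $g_i=\nabla F(y_i)$. If $g_i=0$, return $y_i$.
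2. If $\langle g_i,z_i-y_i\rangle\ge-\Delta/(8B)$, call $i$ a *cut step* and set
$$K_{i+1}=K_i\cap\{\theta:\langle g_i,\theta-z_i\rangle\le0\},\qquad b_i=(g_i^\top P_ig_i)^{1/2},\qquad u_i=P_ig_i/b_i,$$
$$P_{i+1}=P_i-\tfrac14u_iu_i^\top,\qquad w_i=\mathrm{LS}\big(y_i,-\tfrac R{4n}u_i\big).$$
Otherwise set $K_{i+1}=K_i$, $P_{i+1}=P_i$ and $w_i=y_i$.
3. Set $x_{i+1}=\mathrm{LS}(w_i,x_{a(i+1)}-w_i)$.

Return $x_n$.

**Algorithm 2: Main loop**

Start with $x=\theta_0$ and $\Delta=T\log B$. Let $c_0=1/(1024B^2)$. While $\Delta>\varepsilon$:

1. Run Stage$(x,R,\Delta,n)$ for each $R=2^{-j}\sqrt{8B\Delta/\alpha}$ with $1\le j\le\lceil\log_2(4BT\sqrt\kappa)\rceil$.
2. Replace $x$ by the output of least cost, and replace $\Delta$ by $(1-c_0)\Delta$.

Return $x$.

### 3.3. Convergence Rate Derivation

Define the rates $\Gamma$ and $\Gamma_*=\min\{\Gamma,\kappa\}$ by the following table.

| | $T\le\kappa^{1/4}$ | $\kappa^{1/4}\le T\le\kappa$ | $T\ge\kappa$ |
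|---|---|---|---|
| $\Gamma$ (general) | $\sqrt\kappa$ | $\kappa^{1/3}T^{2/3}$ | $\sqrt{\kappa T}$ |
| $\Gamma_*$ (common minimizer) | $\sqrt\kappa$ | $\kappa^{1/3}T^{2/3}$ | $\kappa$ |

**Theorem 3.5.** *Let Assumptions 3.1 and 3.2 hold, and let $0<\varepsilon\le1$. Run Algorithm 2 with the smallest applicable $n$ from Lemma B.4. It returns $\hat\theta$ with*
$$V(\hat\theta)\le e^\varepsilon V(\theta_*),\qquad\|\hat\theta-\theta_*\|^2\le8B\varepsilon/\alpha$$
*after $O(\Gamma\,\ell^3\log(T/\varepsilon))$ queries. Under Assumption 3.3, $\Gamma$ can be replaced by $\Gamma_*$. The implied constant depends only on $\overline C$.*

**Theorem 3.6.** *There is an absolute constant $c>0$ with the following property. Let $T\ge2$, $\kappa\ge2$, $\overline C=6$ and $d\ge\Gamma$. For every deterministic method making fewer than $\lfloor c\Gamma\rfloor$ queries, there is an instance satisfying Assumptions 3.1 and 3.2 on which its output has*
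$$V(\hat\theta)\ge\exp\big(\tfrac1{16}\min\{T,\sqrt{\kappa T}\}\big)\,V(\theta_*).$$
*With $\Gamma_*$ in place of $\Gamma$, the instance can also be required to satisfy Assumption 3.3. In both statements the $\phi_k$ can be taken globally Lipschitz with values in $[1,60]$.*

*Remark 3.7.* The last sentence places the hard instances inside the class of Zhang et al. The table therefore gives the deterministic minimax complexity for $\varepsilon<1/8$ and fixed $\overline C\ge6$, up to logarithms in $\kappa$, $T$ and $1/\varepsilon$. In particular, horizons up to $\kappa^{1/4}$ cost only logarithmic factors, and a common minimizer gives a polynomial saving only when $T>\kappa$.

## 4. Conclusion

We have identified the polynomial dependence on the horizon and the condition number in this model of unstable reinforcement learning. The results are theoretical and count exact queries of the total cost. They do not bound arithmetic work: each $z_i$ is a Gaussian integral in at most $n$ dimensions. The sharp logarithmic factors, lower bounds for randomized methods, and noisy rollouts remain open.

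# Supplementary Material

In Appendices A and B, $C$ denotes a constant that depends only on $\overline C$ and may change between occurrences.

## A. Geometry of the Logarithmic Cost

Comparing coefficients shows that, for $s\ge0$ and $j\ge0$,
$$p^{(j+1)}(s)\le Tp^{(j)}(s),\qquad p(s)\le(1+s)p'(s),\qquad1\le p(s)\le(1+s)^T.\tag{1}$$
Moreover $p(s)=(T+1)\int_0^1(1-r+rs)^T\,dr$. By Minkowski's inequality, $p^{1/T}$ is convex and increasing. Since $T\ge2$, so is $\sqrt p$.

By Assumption 3.2, $S$ is convex and $V$ is strictly convex on it. For $x,y\in S$ and a function $f$, define the midpoint gap
$$J_f=\tfrac12\big(f(x)+f(y)\big)-f\big(\tfrac{x+y}2\big).$$
Then
$$\tfrac\alpha8\|x-y\|^2\le J_{\phi_k}\le\overline C.\tag{2}$$
Hence $S$ is compact, and $\theta_*$ exists and is unique. Nonnegativity and smoothness give $\|\nabla\phi_k\|^2\le2L\phi_k$.

Put $f_k=d_kp(\phi_k)$, $\pi_k=f_k/V$ and $\omega=\sum_kd_kp'(\phi_k)/V$. Let $\Phi$ be the $m\times d$ matrix with rows $\sqrt{\pi_k}\,\nabla\phi_k^\top$. On $S$,
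$$\omega\ge1/B,\qquad\|\nabla F\|\le\omega\sqrt{2LB},\qquad\|\Phi\|_{\rm Fr}^2\le2LB,\qquad\nabla^2F\preceq\nabla^2V/V\preceq\Lambda I.\tag{3}$$

**Lemma A.1.** *Let $x,y\in S$ with $F(y)\le F(x)$. Then:*

*(a) $B^{-1}\langle\nabla F(y),x-y\rangle\le F(x)-F(y)\le B\langle\nabla F(x),x-y\rangle$.*

*(b) $\langle\nabla F(x),x-\theta_*\rangle\ge\frac\alpha2\omega(x)\|x-\theta_*\|^2$.*

*(c) $\alpha\|x-\theta_*\|^2\le8B\min\{1,F(x)-F_*\}$.*

*(d) Under Assumption 3.3, $\langle\nabla F(x),x-\theta_*\rangle\ge\|\nabla F(x)\|\,\|x-\theta_*\|/\sqrt\kappa$.*

*Proof.* (a) The function $e^{F/T}$ is a weighted $T$-norm of the nonnegative convex functions $p(\phi_k)^{1/T}$, so it is convex on $S$. Let $u=(F(x)-F(y))/T$, which lies in $[0,\log B]$ by (1). The two tangent inequalities give
$$\langle\nabla F(y),x-y\rangle\le T(e^u-1)\le BTu,\qquad\langle\nabla F(x),x-y\rangle\ge T(1-e^{-u})\ge Tu/B.$$

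(b), (c) For $\theta,\theta'\in S$, convexity of $p$ and strong convexity of $\phi_k$ give
$$V(\theta')/V(\theta)\ge1+\langle\nabla F(\theta),\theta'-\theta\rangle+\tfrac\alpha2\omega(\theta)\|\theta'-\theta\|^2.$$
Taking $(\theta,\theta')=(x,\theta_*)$ proves (b). Taking $(\theta_*,x)$ gives $\alpha\|x-\theta_*\|^2\le2B(e^{F(x)-F_*}-1)$. Together with (2), this proves (c).

(d) Let $h=x-\theta_*$. Integrating each Hessian along the segment gives $\nabla F(x)=\omega(x)Hh$ with $\alpha I\preceq H\preceq LI$. Now multiply the inequalities $\|Hh\|^2\le Lh^\top Hh$ and $\|h\|^2\le h^\top Hh/\alpha$. □

**Lemma A.2.** *If $y\in S$ and $\|h\|\le1/(T\sqrt{LB})$, then*
$$F(y+h)-F(y)-\langle\nabla F(y),h\rangle\le\min\big\{2L\omega(y)\|h\|^2+8T^2\|\Phi(y)h\|^2,\ \ 16BLT\omega(y)\|h\|^2\big\}.$$

*Proof.* Let $\eta_k=\langle\nabla\phi_k(y),h\rangle+\frac L2\|h\|^2$. Then $0\le\phi_k(y+h)\le\phi_k(y)+\eta_k$ and $|\eta_k|\le2/T$. By (1), we have $p''\le e^2Tp'(\phi_k(y))$ between $\phi_k(y)$ and $\phi_k(y)+\eta_k$. Therefore
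$$\frac{p(\phi_k(y+h))-p(\phi_k(y))}{p'(\phi_k(y))}\le\eta_k+4T\eta_k^2\le\langle\nabla\phi_k(y),h\rangle+2L\|h\|^2+8T\langle\nabla\phi_k(y),h\rangle^2.$$
Multiply by $d_kp'(\phi_k(y))/V(y)$, sum over $k$, and use $\log r\le r-1$. Bounding the last term with $p'\le Tp$ gives the first estimate. Bounding it with $\|\nabla\phi_k\|^2\le2L\overline C$ gives the second. □

The next lemma controls the unobserved matrix $\Phi$ by observed values of the cost.

**Lemma A.3.** *Let $x,y\in S$ with $F(y)\le F(x)$, and let $\Theta=F(x)-F(\frac{x+y}2)$. Then $\|\Phi(x)-\Phi(y)\|_{\rm Fr}^2\le CL\ell\,\Theta$.*

*Proof.* First, $\sum_kJ_{f_k}\le V(x)-V(\frac{x+y}2)\le V(x)\Theta$.

*Weights.* Convexity of $\sqrt{f_k}$ gives $(\sqrt{f_k(x)}-\sqrt{f_k(y)})^2\le4J_{f_k}$. For nonzero vectors, $\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v\|$. Hence
$$\sum_k\big(\sqrt{\pi_k(x)}-\sqrt{\pi_k(y)}\big)^2\le16\,\Theta.\tag{4}$$

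*Gradients.* Put $h=y-x$, $r(t)=h^\top\nabla^2\phi_k(x+th)h$ and $\nu(t)=\min\{t,1-t\}+1/(4\kappa)$. Since $2J_{\phi_k}=\int_0^1\min\{t,1-t\}\,r(t)\,dt$, inequality (2) gives
$$\int_0^1\nu r\le2J_{\phi_k}+\tfrac\alpha4\|h\|^2\le4J_{\phi_k}.$$
By Cauchy–Schwarz,
$$\|\nabla\phi_k(x)-\nabla\phi_k(y)\|^2\le L\Big(\int_0^1\sqrt r\Big)^2\le L\int_0^1\nu r\int_0^1\frac1\nu\le8L\log(1+2\kappa)\,J_{\phi_k}.$$
By (1), $p(s)/(1+s)$ is nondecreasing. With $\bar\phi=(\phi_k(x)+\phi_k(y))/2$, it follows that
$$f_k\big(\tfrac{x+y}2\big)\le d_kp(\bar\phi)\big(1-J_{\phi_k}/B\big)\le\tfrac12\big(f_k(x)+f_k(y)\big)\big(1-J_{\phi_k}/B\big).$$
Thus $f_k(x)J_{\phi_k}\le2BJ_{f_k}$, and
$$\sum_k\pi_k(x)\|\nabla\phi_k(x)-\nabla\phi_k(y)\|^2\le16BL\ell\,\Theta.\tag{5}$$
Combining (4), (5) and $\|\nabla\phi_k(y)\|^2\le2LB$ proves the lemma. □

## B. Proof of the Upper Bound

We use two published inequalities.

- **Grünbaum's inequality** (Lovász & Vempala, 2007). Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$.
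- **Šidák's inequality** (Šidák, 1967). A centered Gaussian vector $(X_i)$ satisfies $\Pr(|X_i|\le M_i\text{ for all }i)\ge\prod_i\Pr(|X_i|\le M_i)$.

**Lemma B.1.** *Let $x\in S$ and $y=\mathrm{LS}(x,v)$. Then $F$ is nonincreasing along the segment from $x$ to $y$, and $F(y)\le\min_{[x,x+v]}F+\delta$. Moreover, either $y=x+v$ or $\langle\nabla F(y),v\rangle\ge-\delta$.*

*Proof.* Assume $v\ne0$, and let $f(t)=F(x+tv)$. The segment meets $S$ in an interval containing $x$, on which $V$ is strictly convex. So $f$ has a unique minimizer $t_*$ on $[0,1]$, and $t$ is good exactly when $t\le t_*$.

If $t_*=1$, all claims follow. Otherwise $f'(t_*)\ge0$, and the returned $t$ satisfies $0\le t_*-t\le\delta/(\Lambda\|v\|^2)$. By (3), $f'\ge-\delta$ on $[t,t_*]$, which gives the claims. □

In particular, $F$ never increases along $x_0,y_0,w_0,x_1,\dots$, and all these points lie in $S$. Let $\mathcal I$ be the set of cut steps. Since $u_i^\top P_i^{-1}u_i=1$, we have
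$$0\prec P_{i+1}\preceq P_i\preceq I,\qquad\|u_i\|\le1,\qquad\det P_n=(3/4)^{|\mathcal I|},\qquad\sum_{i\in\mathcal I}u_iu_i^\top\preceq4I.\tag{6}$$

**Lemma B.2.** *All $x_i,y_i,w_i$ lie within distance $R/2$ of $x_0$. Every line search direction has norm at most $R$.*

*Proof.* Grünbaum's inequality gives $\gamma(K_i)\ge e^{-i}$. For any $v$, Jensen's inequality gives
$$e^{\langle v,z_i-x_0\rangle}\le e^{\sigma^2\|v\|^2/2}/\gamma(K_i).$$
Taking $v=(z_i-x_0)/\sigma^2$ yields $\|z_i-x_0\|\le\sigma\sqrt{2n}<15R$.

Suppose $\|x_j-x_0\|\le jR/(2n)$ for all $j\le i$. Steps 1 and 2 each move by at most $R/(4n)$, and step 3 takes a convex combination with an earlier iterate. The bound therefore holds for $i+1$, and both claims follow by induction. □

**Lemma B.3.** *Suppose $F(x_0)-F_*\le\Delta$ and the stage runs for all $n$ iterations. With $q=2+\log_2n$,*
$$\sum_{i\in\mathcal I}\|\Phi(y_i)u_i\|^2\le CL(1+q^2\ell\Delta).$$

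*Proof.* Consider the increments $E_j=\Phi(x_j)-\Phi(x_{a(j)})$ and $E_i'=\Phi(y_i)-\Phi(x_i)$. The midpoint of each pair lies on the segment searched to produce $x_j$ or $y_i$. Lemmas A.3 and B.1 therefore give
$$\|E_j\|_{\rm Fr}^2\le CL\ell\big(F(x_{a(j)})-F(x_j)+\delta\big),\qquad\|E_i'\|_{\rm Fr}^2\le CL\ell\big(F(x_i)-F(y_i)\big).$$

Group the $E_j$ by the value of $j-a(j)$, and let the $E_i'$ form one more group. There are at most $q$ groups. Within a group the time intervals do not overlap. Since $F$ is nonincreasing and $n\delta\le\Delta$, the squared norms in each group sum to at most $CL\ell\Delta$.

Following $i,a(i),a(a(i)),\dots,0$ writes $\Phi(y_i)$ as $\Phi(x_0)$ plus at most $q$ increments. Hence
$$\|\Phi(y_i)u_i\|^2\le2\|\Phi(x_0)u_i\|^2+2q\sum_E\|Eu_i\|^2,$$
where $E$ ranges over all increments. By (6), $\sum_i\|Eu_i\|^2\le4\|E\|_{\rm Fr}^2$ for every matrix $E$. Summing over $i$ and using (3) completes the proof. □

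**Lemma B.4.** *There is a constant $C_1$, depending only on $\overline C$, with the following property. Let $n$ be one of*

*(i) $\lceil C_1(\sqrt\kappa+\kappa^{1/3}T^{2/3}\ell)\rceil$;*

*(ii) $\lceil C_1\sqrt{\kappa T}\rceil$;*

*(iii) $\lceil C_1\kappa\rceil$, if Assumption 3.3 holds.*

*Suppose $x_0\in S$, $\Delta/2\le F(x_0)-F_*\le\Delta$ and $R\le\|x_0-\theta_*\|\le2R$. Then the stage decreases $F$ by at least $c_0\Delta$.*

*Proof.* Suppose it does not. Then every iterate has $F-F_*\ge\Delta/4$, so the stage does not return early.

**Step 1: at least half of the steps are cuts.** Consider a step that is not a cut, and let $v=\tau(z_i-x_i)$. The vector $z_i-y_i$ is $z_i-x_i$ times a factor in $(0,1]$, so $\langle g_i,v\rangle<-\delta$. By Lemma B.1, $y_i=x_i+v$. By Lemma A.1(a), $F$ drops by at least $\delta/B=2c_0\Delta/n$. Thus $|\mathcal I|\ge n/2$.

**Step 2: each cut leaves a margin around $\theta_*$.** For $i\in\mathcal I$, let $M_i=\langle g_i,z_i-\theta_*\rangle$ and $\omega_i=\omega(y_i)$. Lemma A.1(a) gives $\langle g_i,y_i-\theta_*\rangle\ge\Delta/(4B)$, and Lemma B.2 gives $\|y_i-\theta_*\|\ge R/2$. By the cut condition and Lemma A.1(b),
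$$M_i\ge\tfrac12\langle g_i,y_i-\theta_*\rangle\ge\max\Big\{\frac\Delta{8B},\ \frac{\alpha\omega_iR^2}{16}\Big\}.\tag{7}$$

**Step 3: Gaussian volume.** Set $\rho_i=\sigma b_i/M_i$. We claim that
$$\sum_{i\in\mathcal I}\rho_i\ge n/8.\tag{8}$$
The set $K_n$ contains $\theta_*+Q$, where $Q=\{\xi:|\langle g_i,\xi\rangle|\le M_i\text{ for all }i\in\mathcal I\}$. Pairing $\xi$ with $-\xi$, and then comparing densities using $P_n\preceq I$, gives
$$\gamma(K_n)\ge e^{-\|\theta_*-x_0\|^2/(2\sigma^2)}\,\mathcal N(0,\sigma^2I)(Q)\ge e^{-n/50}\sqrt{\det P_n}\;\mathcal N(0,\sigma^2P_n)(Q).$$

A standard normal $Z$ satisfies $\Pr(|Z|\le1/\rho)\ge e^{-\rho}$. For $\rho\le1/2$ this follows from Chebyshev's inequality. For $\rho\ge1/2$, concavity of $t\mapsto\Pr(|Z|\le t)$ gives the lower bound $3/(8\rho)\ge e^{-\rho}$.

Since $P_n\preceq P_i$, Šidák's inequality now yields $\mathcal N(0,\sigma^2P_n)(Q)\ge e^{-\sum\rho_i}$. On the other hand, Grünbaum's inequality yields $\gamma(K_n)\le(1-1/e)^{|\mathcal I|}$. Taking logarithms and using (6),
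$$\sum_{i\in\mathcal I}\rho_i\ge0.3\,|\mathcal I|-n/50\ge n/8.$$

**Step 4: contradiction.** Let $D_i=F(y_i)-F(w_i)+\delta$. Then $\sum_{i\in\mathcal I}D_i\le c_0\Delta+n\delta\le\Delta$. By Lemma B.1, $D_i\ge F(y_i)-F(y_i-su_i)$ whenever $0\le s\le R/(4n)$. Note also that $\langle g_i,u_i\rangle=b_i\le\|g_i\|$.

*Choice (i).* Take $s=AR/n^{3/2}$, with a constant $A$ chosen below. By Lemma A.1(c),
$$LR^2\le8B\kappa\min\{1,\Delta\}.\tag{9}$$
If $C_1$ is large in terms of $A$ and $B$, then $s\le\min\{R/(4n),1/(T\sqrt{LB})\}$. Lemma A.2 then gives
$$b_i\le D_i/s+2sL\omega_i+8sT^2\|\Phi(y_i)u_i\|^2.$$
Multiply by $\sigma/M_i$ and sum. Use the second bound in (7) for the middle term and the first bound for the other two. Lemma B.3 and (9) give
$$\frac1n\sum_{i\in\mathcal I}\rho_i\le C\Big(\frac1A+\frac{A\kappa}{n^2}+\frac{AT^2LR^2(1+q^2\ell\Delta)}{n^3\Delta}\Big)\le C\Big(\frac1A+\frac{A\kappa}{n^2}+\frac{A\kappa T^2q^2\ell}{n^3}\Big).$$
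For $C_1\ge2$ we have $q\le C\ell\log C_1$. Choosing first $A$ and then $C_1$ large makes the right side less than $1/8$.

*Choice (ii).* Take $s_i=\min\{R/(4n),\,b_i/(32BLT\omega_i)\}$. By (3), Lemma A.2 applies, and its second estimate gives $D_i\ge s_ib_i/2$. Hence
$$b_i\le8nD_i/R+8\sqrt{BLT\omega_iD_i}.$$
For the first term use the first bound in (7). For the second use the geometric mean of the two bounds, which cancels $\omega_i$. By Cauchy–Schwarz,
$$\sum_{i\in\mathcal I}\rho_i\le C\sum_{i\in\mathcal I}\Big(\frac{\sqrt n\,D_i}\Delta+\sqrt{\frac{\kappa TD_i}{n\Delta}}\Big)\le C\big(\sqrt n+\sqrt{\kappa T}\big).$$
This is less than $n/8$ for large $C_1$.

*Choice (iii).* Lemma A.1(d) and (7) give $M_i\ge\|g_i\|R/(4\sqrt\kappa)$. Hence $\rho_i\le40\sqrt{\kappa/n}<1/8$ for large $C_1$.

Each choice contradicts (8). □

**Proof of Theorem 3.5.** We show that Algorithm 2 maintains $F(x)-F_*\le\Delta$. This holds initially by (1). If the gap is below $\Delta/2$, it is preserved because no stage increases $F$.

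Otherwise, (3) and Lemma A.1(c) give
$$\Delta/\Lambda\le\|x-\theta_*\|^2\le8B\Delta/\alpha.$$
So one of the radii tried satisfies $R\le\|x-\theta_*\|\le2R$. By Lemma B.4, the new gap is at most $(1-c_0)\Delta$.

There are $O(\log(T/\varepsilon))$ rounds, each consisting of $O(\ell)$ stages. A stage makes at most $3n$ line searches. Each costs $O(\ell)$ queries, by Lemma B.2 and the bound $\Lambda R^2/\delta\le C\kappa T^2n$. The smallest applicable $n$ is $O(\Gamma\ell)$, and it is $O(\Gamma_*\ell)$ under Assumption 3.3. The distance bound follows from Lemma A.1(c). □

## C. Proof of the Lower Bound

All constants in this appendix are absolute, and $\theta_0=0$. It suffices to construct components whose Hessians lie between $\alpha'I$ and $\kappa\alpha'I$ for some $\alpha'>0$. Rescaling $\theta$ then gives the prescribed $L$ and $\alpha$.

For $s\ge1$ we have $sp'(s)/p(s)\ge T/2$. Hence
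$$\log p(s')-\log p(s)\ge T(s'-s)/4\qquad(1\le s\le s'\le2).\tag{10}$$

Fix $N\ge1$, $\beta\in(0,1/2]$, $\mu>0$ and orthonormal vectors $e_1,\dots,e_N$. Define
$$a_j=e_j-(1-\beta)e_{j+1},\quad d_j=\beta(1-\beta)^{j-1}\quad(j<N),\qquad a_N=\beta e_N,\quad d_N=(1-\beta)^{N-1},$$
$$\psi_j(\theta)=1+(\langle a_j,\theta\rangle-1)^2+\mu\|\theta\|^2,\qquad\bar\theta=\beta^{-1}\sum_je_j.$$
Then $\sum_jd_j=1$, $\langle a_j,\bar\theta\rangle=1$, $\|\bar\theta\|^2=N/\beta^2$ and $2\mu I\preceq\nabla^2\psi_j\preceq(4+2\mu)I$. For a differentiable function $f$, put $U_f=\sum_jd_jf(\psi_j)$.

**Lemma C.1.** *Let $d\ge2N$. For any deterministic method making fewer than $N$ queries to $U_f$, the $e_j$ can be chosen so that all queries and the output are orthogonal to $e_N$.*

*Proof.* Suppose $\theta\perp e_i,\dots,e_N$. For $j\ge i$ we then have $\psi_j(\theta)=2+\mu\|\theta\|^2$ and $\nabla\psi_j(\theta)=2\mu\theta-2a_j$. The weights telescope:
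$$\sum_{j\ge i}d_ja_j=\beta(1-\beta)^{i-1}e_i.$$
So the value and gradient of $U_f$ at $\theta$ are determined by $\theta$ and $e_1,\dots,e_i$.

Pad the method to $N-1$ queries and treat its output as query $N$. After query $i$, choose $e_i$ orthogonal to the first $i$ queries and to $e_1,\dots,e_{i-1}$. All answers are then consistent with the final function. □

**Proof of Theorem 3.6.** Let $N=\lfloor c\Gamma\rfloor$ or $\lfloor c\Gamma_*\rfloor$, as appropriate, with $c\le1/20$ sufficiently small. We may assume $N\ge1$. Cases 1 and 3 below satisfy Assumption 3.3 and give the bound $\Gamma_*$. Since $\Gamma=\Gamma_*$ for $T\le\kappa$, Case 2 completes the bound $\Gamma$.

**Case 1: $T\le\kappa^{1/4}$.** Take $\beta=1/(2N)$, $\mu=1/(16N^3)$, and the single component $\phi=\sum_jd_j\psi_j$, so that $V=p(\phi)$. Since $\sum_jd_ja_ja_j^\top\preceq4\beta I$, the condition number is at most $1+4\beta/\mu\le33N^2\le\kappa$. On $S$ we have $\phi\le\phi(0)=2$.

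A query to $\phi$ simulates a query to $V$, so Lemma C.1 applies. It gives $\phi(\hat\theta)\ge1+d_N\ge3/2$, whereas $\phi(\bar\theta)=5/4$. By (10), the gap in $F$ is at least $T/16$.

**Case 2: $T\ge\kappa$ and $N=\lfloor c\sqrt{\kappa T}\rfloor$.** Take $\beta=1/2$, $\mu=4/\kappa$ and $\phi_j=\psi_j$. The condition number is at most $1+\kappa/2\le\kappa$, and $\mu\|\bar\theta\|^2\le\sqrt{T/\kappa}$. For $b=\frac12\sqrt{\kappa/T}$,
$$\psi_j(b\bar\theta)=2-2b+b^2(1+\mu\|\bar\theta\|^2)\le2-b.$$
Lemma C.1 gives $V(\hat\theta)\ge2^{-N}p(2)$. By (10), the gap is at least $Tb/4-N\ge\sqrt{\kappa T}/16$.

**Case 3: $T\ge\kappa^{1/4}$ and $N=\lfloor c\Gamma_*\rfloor$.** Take $\beta=\frac12\min\{1,(T/\kappa)^{1/3}\}$, so that $\Gamma_*=4\kappa\beta^2$. Take $\mu=C_2/\kappa$, where $C_2\ge1$ is specified below and does not depend on $c$. Since $N\ge1$, we have $\kappa\ge1/c$ and $T\ge c^{-1/4}$. For small $c$, therefore, $T$ is large and
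$$T^{-4}\le\mu\le1,\qquad\mu\|\bar\theta\|^2\le0.01,\qquad\beta N\le cT/2,\qquad d_N\ge e^{-cT}.$$
We first give the components a common minimizer, and then hide this change from the oracle.

*Creating the common minimizer.* Let
$$\psi_0(\theta)=1.2+\tfrac\mu4\|\theta-\bar\theta\|^2\le1.205+\tfrac\mu2\|\theta\|^2.$$
Fix a smooth convex $\chi$ with $\chi(r)=0$ for $r\le-0.1$ and $\chi(r)=r$ for $r\ge0.1$. Set $\hat\psi_j=\psi_0+\chi(\psi_j-\psi_0)$. Since $\psi_j(\bar\theta)\le1.01$, every $\hat\psi_j$ equals $\psi_0$ near $\bar\theta$.

Outside $Z_j=\{\psi_j\le\psi_0+0.1\}$ we have $\hat\psi_j=\psi_j$. On $Z_j$ we have $\mu\|\theta\|^2\le0.61$ and $\psi_j\le\hat\psi_j\le1.61$, and the gradients of $\psi_j$ and $\psi_0$ are $O(1)$. The formula
$$\nabla^2\hat\psi_j=\chi'\nabla^2\psi_j+(1-\chi')\nabla^2\psi_0+\chi''\,\nabla(\psi_j-\psi_0)\nabla(\psi_j-\psi_0)^\top$$
shows that $\frac\mu2I\preceq\nabla^2\hat\psi_j\preceq C_3I$, where $C_3$ depends only on $\chi$. Set $C_2=4(C_3+1)$.

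*Hiding the change.* Let $E=\sum_jd_j\big(p(\hat\psi_j)-p(\psi_j)\big)\ge0$. By (1), $E$ and its first two derivatives are $O(T^2\,1.61^T)$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ near $0$ and is supported in $[-0.05,0.05]$. Define
$$G(\theta)=\zeta(\langle a_N,\theta\rangle)\,E(\theta)/d_N.$$
Then $G$ and its first two derivatives are $O(T^2\,1.7^T)$.

On the support of $G$ we have $\hat\psi_N=\psi_N\in[1.9,3]$. For large $T$ it follows that $p(\psi_N)-G\ge p(1.8)$ there. We may thus define smooth components by
$$\phi_j=\hat\psi_j\quad(j<N),\qquad p(\phi_N)=p(\hat\psi_N)-G,\quad\phi_N\ge1.$$

*Checking the curvature.* Let $\eta=T^2(1.7/1.8)^T$. On the support of $G$ we have $p'(\phi_N)\ge1.8^T$, so $|\phi_N-\psi_N|=O(\eta)$. By (1),
$$p^{(r)}(\psi_N)/p^{(r)}(\phi_N)=1+O(T\eta)\qquad(r=1,2).$$
Differentiating the definition of $\phi_N$ once gives $\nabla\phi_N=\nabla\psi_N+O(T\eta)$. Differentiating twice gives
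$$p'(\phi_N)\nabla^2\phi_N=p'(\psi_N)\nabla^2\psi_N+p''(\psi_N)\nabla\psi_N\nabla\psi_N^\top-p''(\phi_N)\nabla\phi_N\nabla\phi_N^\top-\nabla^2G.$$
Using $p''\le Tp'$, we obtain $\nabla^2\phi_N=\nabla^2\psi_N+O(T^2\eta)$. For large $T$ the error is at most $T^{-4}/4\le\mu/4$.

All Hessians therefore lie between $\frac\mu4I$ and $(C_3+1)I$, a ratio of $\kappa$. All components equal $\psi_0$ near $\bar\theta$, so Assumption 3.3 holds with $\theta_*=\bar\theta$.

*The gap.* By construction $V=U_p+(1-\zeta(\langle a_N,\theta\rangle))E$, which equals $U_p$ near the hyperplane $e_N^\perp$. With the vectors from Lemma C.1, the method receives the same answers from $V$ as from $U_p$. Hence $V(\hat\theta)\ge e^{-cT}p(2)$, while $V(\theta_*)=p(1.2)$. By (10), the gap is at least $T/5-cT\ge T/16$.

**The bound $\overline C=6$.** In Cases 2 and 3 we have $V(0)=p(2)\le2^{T+1}$, $\beta\ge1/(2T)$ and $\beta N\le cT/2$. Thus $d_j\ge e^{-cT}/(2T)$. On $S$, the inequality $d_j\phi_j^T\le V(0)$ gives $\phi_j\le2e^c(4T)^{1/T}\le6$.

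**Globally bounded instances.** Choose a smooth, concave, nondecreasing $\lambda$ that is the identity on $[0,7]$, is constant on $[60,\infty)$, and satisfies $|\lambda''(s)|\le1/(2s)$. This is possible because $\frac12\log(60/7)>1$. Replace each $\phi_j$ by $\lambda(\phi_j)$.

The new components are Lipschitz and take values in $[1,60]$. In their Hessian $\lambda'\nabla^2\phi_j+\lambda''\nabla\phi_j\nabla\phi_j^\top$, the first term lies between $0$ and $LI$ and the second between $-LI$ and $0$. So Assumption 3.1 still holds.

The preceding bounds give $\lambda(\phi_j)\le6$ on the new sublevel set, so $S$ and the components on it are unchanged. The modifications in Case 3 involve only component values at most $3$, where $\lambda$ is the identity. All three arguments therefore apply with $p\circ\lambda$ in place of $p$, and they give the same gaps. □
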